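# A Short Proof that Girth Prevents Reconstruction in Decentralised Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Users of a peer-to-peer network who repeatedly learn the sum of their neighbours' private values may be able to isolate a single value by pooling their results. Dekker, Erkin, and Conti proved that $k$ colluding users cannot do so if the network's girth exceeds $2k$, provided that none of them has exactly one neighbour outside the collusion. Their proof tracks a hypothetical attack through a sequence of matrix transformations until a cycle appears.

In this work, we prove the same theorem by writing down one vector. It describes a way to change every private value in the adversaries' sums without changing any of those sums. Each entry is a product along a path in the network and depends on neither the attack, its target, nor the order in which users act. The proof takes three short steps and uses no earlier result beyond the fact that a tree can be rooted.

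## 1 Introduction

In decentralised learning, users train a model by exchanging information with their neighbours in a network. Privacy-preserving summation lets a user learn the total of the neighbours' values without seeing the terms. However, totals can be combined. If one user learns $\theta_1+\theta_2+\theta_3$ and another learns $\theta_1+\theta_2$, then together they know $\theta_3$, however well each summation was protected.

Dekker, Erkin, and Conti [3] showed that the topology of the network can rule out such reconstruction attacks. Their main theorem states that, apart from trivial attacks, $k$ adversaries cannot solve for any private value when all cycles are longer than $2k$. It allows any number of summations, and users may update their values between them. This generality accounts for most of the original proof: one user corresponds to many unknowns and one adversary to many equations, so an attack has to be rewritten before it says anything about the graph.

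In this work, we avoid the rewriting. We give each neighbour of the adversaries a non-zero *offset*, such that the offsets around each adversary add up to zero. If users were to add their offset to every value they ever hold, all their values would change, but no observed sum would. Hence the sums determine none of the values. The girth condition makes the adversaries' part of the network a forest, and in a forest the offsets have a one-line formula.

Section 2 discusses earlier work and what we take from it. Section 3 fixes the model, and Section 4 illustrates and defines reconstruction. Section 5 contains the proof and compares it with the original. Section 6 concludes.

## 2 Related Work

Our proof connects two subjects: disclosure from sum queries, and null vectors of forests. We discuss each in turn.

### 2.1 Reconstruction from Sums

The closest work is that of Dekker et al. [3], to whom the model and the theorem are due. They first treat a single adversary [3, Corollary 1], then acyclic networks [3, Theorem 3], and finally networks of girth greater than $2k$ [3, Theorem 4]. We keep their observation that a cycle alternating between adversaries and non-adversaries has length at most $2k$, and we replace their argument for acyclic networks. We know of no other proof of their theorem. Later work addresses different questions: the same authors study how to raise the girth while keeping distributed averaging fast [4], and Yu et al. [9] use lattice reduction to attack neighbourhood sums with hidden weights.

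The linear-algebraic view of sum queries comes from the auditing of statistical databases [2]. Wang et al. [8] call data non-compromisable when each variable can take more than one value consistent with the released sums, and Griggs [5] relates safe query sets to subset sums of non-zero numbers. Certifying safety by a null vector without zero entries is therefore an established idea. These works concern a fixed central database, whereas here the values change over time and the network dictates the queries.

### 2.2 Null Spaces of Forests

Null vectors of the adjacency matrix of a forest are well understood. Akbari et al. [1], and independently Sander and Sander (see [7]), showed that the null space has a basis with entries in $\{-1,0,1\}$. Jaume and Molina [6] describe its support. Closest to our construction, Sander and Sander [7, proof of Theorem 15] search a tree from a root and choose non-zero values along the way so that each neighbourhood sums to zero.

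Our offsets are a closed-form instance of that procedure, and we do not claim their existence as a new fact about forests. Our contribution is the observation that one such vector, held constant over time, proves the whole theorem of [3]. We verify the vector directly and use none of the results above.

## 3 Preliminaries

We recall some graph terminology in Section 3.1 and state the model of [3] in Section 3.2.

### 3.1 Girth and Rooted Trees

Graphs are finite, simple, and undirected. The *girth* of a graph is the least length of a cycle in it, and is infinite for a forest. Once a root is chosen in a tree, each node is joined to the root by a unique path. Each node other than the root has one neighbour on that path, its *parent*. Its remaining neighbours are its *children*.

### 3.2 Assumptions and Notation

**Users.** The users are the nodes of a graph $G=(V,E)$, which is static until Section 5.3. Each user holds a private real number that may change over time. A user who runs a summation learns the sum of their neighbours' current values.

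**Adversaries.** A set $C\subseteq V$ of $k$ users follow the protocol but pool what they learn. They have no auxiliary knowledge about the other users' values. For $c\in C$, let $S_c$ be the set of neighbours of $c$ outside $C$, and let $d_c=|S_c|$. As in [3], we require $d_c\neq 1$, since otherwise one summation by $c$ reveals a value. We write $N=\bigcup_{c\in C}S_c$ and $n=|N|$.

**Time.** The adversaries run $t$ summations in total. Summations and updates may be interleaved in any order.

## 4 Reconstruction in Repeated Summation

We start with an example in Section 4.1 and give the formal definitions in Section 4.2.

### 4.1 A Small Example

Let adversaries $a$ and $b$ have $S_a=\{1,2,3\}$ and $S_b=\{3,4\}$. Suppose that $a$ and $b$ each run a summation, user 3 updates, and $a$ runs another summation. Writing $\theta_{\nu,i}$ for version $i$ of user $\nu$'s value, the adversaries learn

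$$
\theta_{1,0}+\theta_{2,0}+\theta_{3,0},\qquad
\theta_{3,0}+\theta_{4,0},\qquad
\theta_{1,0}+\theta_{2,0}+\theta_{3,1}.
$$

Now add the offsets $1,-\tfrac12,-\tfrac12,\tfrac12$ to all values of users $1,2,3,4$, respectively. All five unknowns change, but the three sums do not. Further rounds cannot help the adversaries, because the same offsets cancel in every later summation by $a$ or $b$.

### 4.2 Adversarial Knowledge and Partial Solutions

The adversaries can subtract their own values from each sum, so only the users in $N$ contribute unknowns. Each of these users has at most $t$ versions of their value observed.

**Definition 1** (Adversarial knowledge). The *adversarial knowledge* is the linear system $A\theta=\Theta$, where $\Theta\in\mathbb R^{t}$ lists the observed sums and $\theta\in\mathbb R^{nt}$ lists the unknowns $\theta_{\nu,i}$ for $\nu\in N$ and $0\le i<t$. The matrix $A\in\{0,1\}^{t\times nt}$ has one row per summation. The row of a summation by $c$ has, for each $\nu\in S_c$, a single 1 among the columns of $\nu$, marking the version included. Its other entries are 0.

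**Definition 2** (Partial solution). A *partial solution* to $A$ is a row vector $y\in\mathbb R^{1\times t}$ for which $yA$ has exactly one non-zero entry.

These are the definitions of [3, Sections 4.2 and 4.3], except that we index columns by pairs $(\nu,i)$.

## 5 Girth as a Guarantee of Cancelling Offsets

In Section 5.1, we motivate the offsets by looking at one adversary. In Section 5.2, we give the complete proof, which does not depend on Section 5.1. In Section 5.3, we allow the edges to change.

### 5.1 Privacy without Collusion

Consider a lone adversary with $d\ge2$ neighbours. Give one neighbour any non-zero offset $x$. The other $d-1$ neighbours can cancel it by each taking the offset $x/(1-d)$, which is again non-zero. Thus one offset around an adversary may be prescribed freely. In a rooted forest this is all we need, because each adversary has only one parent.

### 5.2 Privacy with Collusion

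**Theorem 1** (Dekker, Erkin, and Conti [3, Theorem 4]). *Let $C$ be a set of $k$ adversaries in a graph $G$, with $d_c\ne1$ for all $c\in C$, and let $A$ be their adversarial knowledge after any number of summations. If $\operatorname{girth}(G)>2k$, then $A$ has no partial solution.*

*Proof.*

1. *Root the forest.* Let $H$ be the subgraph of $G$ formed by the edges between $C$ and $N$ and their endpoints. A cycle in $H$ would alternate between $C$ and $N$ and so have length at most $2k$. Hence $H$ is a forest. Root each of its trees at a node of $N$.

2. *Assign offsets.* For $\nu\in N$, let $P_\nu$ be the set of adversaries on the path in $H$ from $\nu$ to its root, and put
$$
x_\nu=\prod_{c\in P_\nu}\frac{1}{1-d_c}\neq0,
$$
where the empty product is 1. An adversary $c$ with $S_c\neq\emptyset$ has one parent $p$ and $d_c-1$ children, and each child has offset $x_p/(1-d_c)$. Therefore
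$$
\sum_{\nu\in S_c}x_\nu=x_p+(d_c-1)\,\frac{x_p}{1-d_c}=0.
$$
The sum is also 0 if $S_c=\emptyset$.

3. *Multiply.* Define $z\in\mathbb R^{nt}$ by $z_{\nu,i}=x_\nu$. The row of any summation by $c$, multiplied by $z$, gives $\sum_{\nu\in S_c}x_\nu=0$. So $Az=0$, and $(yA)z=0$ for every $y$. Since $z$ has no zero entry, $yA$ cannot have exactly one non-zero entry. $\qquad\blacksquare$

The two special cases in [3] follow at once. Every graph has girth greater than 2, so a single adversary never has a partial solution. An acyclic graph has infinite girth, so it resists any number of adversaries.

**Comparison with the original proof.** The proof in [3] starts from a partial solution $y$. It merges the columns of $A$ into a second matrix, and then removes repeated and cancelling rows to obtain a third. It builds a new coefficient vector through a map between row indices, and checks that both transformations preserve partial solutions. Finally, it reads the third matrix as a subgraph that depends on $y$ and derives a contradiction from the leaves of that subgraph.

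In the proof above, merging columns has become the definition $z_{\nu,i}=x_\nu$. Removing rows, transporting the coefficients, and selecting a subgraph for the attack have no counterpart. The original needs them because its leaf argument requires one row per adversary, each with a non-zero coefficient. The identity $Az=0$ is checked one row at a time, so repeated rows and cancelling coefficients play no role. What remains is a single cancellation between a parent and its children. Each hypothesis is also used in one visible place: the girth makes $H$ a forest, and $d_c\neq1$ permits the division.

*Remark 1.* The proof exhibits the values that the adversaries cannot tell apart. For every real $\lambda$, the vector $\theta+\lambda z$ produces the same sums as $\theta$, and each of its coordinates ranges over all of $\mathbb R$ as $\lambda$ varies. As in [3], relations between several values may still leak.

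*Remark 2.* The strict inequality in Theorem 1 is needed for every $k\ge2$. Take a cycle of length $2k$ with $S_{c_j}=\{\nu_{j-1},\nu_j\}$ for $1\le j\le k$, where $\nu_k=\nu_0$. If $k$ is even, attach one more non-adversary $w$ to $c_1$. Let each $c_j$ obtain a sum $\Theta_j$ before any non-adversary updates. Then $\sum_j(-1)^{j-1}\Theta_j$ telescopes to $2\theta_{\nu_0,0}$ for odd $k$, and to $\theta_{w,0}$ for even $k$. The cases $k=2$ and $k=3$ appear as examples in [3, Section 4.1].

### 5.3 Privacy with Changing Edges

Dekker et al. [3, Section 5.4] handle changing edges by splitting an adversary into one copy for each neighbourhood over which it sums. Their reduction applies here unchanged.

**Corollary 1.** *Let $T_1,\dots,T_k$ be the distinct sets of non-adversaries over which the adversaries sum, and suppose that none has size one. Let $G^*$ be the bipartite graph that joins a new node $c_j$ to each member of $T_j$, for $1\le j\le k$. If $\operatorname{girth}(G^*)>2k$, then the adversarial knowledge has no partial solution.*

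*Proof.* Attribute each summation over $T_j$ to $c_j$. The matrix is then the adversarial knowledge of $\{c_1,\dots,c_k\}$ in the static graph $G^*$, so Theorem 1 applies. $\qquad\blacksquare$

*Remark 3.* The girth must be measured after splitting, and we read [3, Corollary 2] in that way. An adversary that sums over $\{1,2\}$ and then over $\{1,2,3\}$ can recover the value of user 3, although the edges it uses form a star. Splitting turns this star into a graph with a cycle of length 4.

## 6 Conclusion

We gave a short, self-contained proof of the girth theorem of Dekker, Erkin, and Conti under its original hypotheses. When the girth exceeds twice the number of adversaries, a product along paths gives non-zero offsets that cancel in every adversarial summation. This one vector excludes all partial solutions, for every order of updates and summations.

The last step of the proof uses only that the offsets are non-zero and cancel. Any such offsets therefore certify that a given collusion fails, even in a network with short cycles. A natural question for future work is which well-connected networks admit them for every admissible collusion of a given size.
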